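\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{^{\uparrow}}

\title{Tight Regret against Non-credible Auctions\\ without Distributional Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who announces a second-price auction can overcharge the winner without being caught. Wang et al.\ (2023) model this by the price $\alpha_0d_t+(1-\alpha_0)b_t$, where $b_t$ is the winning bid, $d_t\sim G$ is the highest competing bid, and $\alpha_0$ is the seller's credibility. For a bidder who knows neither $\alpha_0$ nor $G$, they obtain regret $\widetilde O(T^{2/3})$ from bandit feedback. Their $\widetilde O(\sqrt T)$ bound needs prices to be shown in lost rounds, a known positive lower bound on $\alpha_0$, and a smooth log-concave density. We remove all three conditions and the logarithmic factors. A single algorithm, which uses bandit feedback and never bids above its value, has regret at most $C\sqrt T$ for every $\alpha_0\in(0,1]$ and every $G$, with a universal constant $C$. This rate is optimal. We also settle the two cases of partial knowledge. For known $\alpha_0>0$ the minimax regret is $\Theta(\min\{(1-\alpha_0)T,\sqrt{(1-\alpha_0)T}\})$. For known $G$ and bids in $[0,1]$ it is $\Theta(\sqrt T)$ in the worst case.
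\end{abstract}

\section{Introduction}

Online advertisers buy impressions in long sequences of sealed-bid auctions, and they see little of each auction beyond their own bill. Under second-price rules this should not matter, because bidding one's value is dominant. That conclusion depends on an honest seller. A winner cannot inspect the losing bids, so any charge up to her own bid looks legitimate. This weakness was already noted by \citet{vickrey}, and in the terminology of \citet{akbarpour} it makes the second-price auction \emph{non-credible}.

\citet{wang} turned this concern into a learning problem. A bidder with i.i.d.\ values faces i.i.d.\ highest competing bids $d_t\sim G$. If her bid $b_t$ wins, she pays $\alpha_0d_t+(1-\alpha_0)b_t$. Their main result (Theorem 5.6) treats the case in which both $\alpha_0$ and $G$ are unknown. It gives regret $\widetilde O(\sqrt T)$ under three conditions: the price is shown even after a loss; $\alpha_0\ge\underline\alpha$ for a known $\underline\alpha>0$; and $G$ has a smooth log-concave density that is bounded above and below. When only winners see the price, their bound is $\widetilde O(T^{2/3})$. They ask whether the $\sqrt T$ rate extends to this bandit feedback, and whether the assumptions on $G$ can be relaxed. To our knowledge, these bounds have not been improved since. We answer both questions affirmatively with one algorithm.

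There are two obstacles. First, payments at a fixed bid $b$ reveal only the law of $\alpha_0(b-d_t)_+$, which does not separate $\alpha_0$ from $G$. The bidder must vary her bids, yet the range of good bids shrinks as she learns. Second, $G$ may have atoms. An arbitrarily small error in $\alpha_0$ can then place a bid just below an atom and cost a constant in every round.

\subsection{Main Contributions}

Table~\ref{tab} compares our results with the earlier ones. None of our algorithms ever bids above the current value.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) concerns unknown $\alpha_0$ and unknown $G$. Bandit feedback suffices for regret $O(\sqrt T)$, uniformly over $\alpha_0\in(0,1]$ and over all distributions, and without knowledge of $T$. Full feedback therefore improves the minimax regret by at most a constant factor. The $\Omega(T^{2/3})$ bandit lower bound in \citet{wang} is caused by the single point $\alpha_0=0$.
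\item For known $\alpha_0>0$, we determine the minimax regret up to a universal constant, jointly in $T$ and $\alpha_0$ (Theorem~\ref{thm:alpha}). This improves both the earlier upper bound and the earlier lower bound.
\item For known $G$, we obtain regret $O(\sqrt T)$ for every distribution and show that this is optimal in the worst case (Theorem~\ref{thm:G}). This answers a third question of \citet{wang}.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Summary of results, with $\gamma=1-\alpha_0$.}\label{tab}
\begin{tabular}{lllll}
\toprule
$\alpha_0$ & $G$ & Feedback & \citet{wang} & This paper\\
\midrule
Known, in $(0,1)$ & Unknown & Bandit & $\widetilde O(\sqrt T)$, $\Omega(\gamma\sqrt T)$ & $\Theta(\min\{\gamma T,\sqrt{\gamma T}\})$\\
Unknown, in $[0,1]$ & Known & Bandit & $\widetilde O(\sqrt T)^{a}$, $\Omega(1)$ & $\Theta(\sqrt T)^{b}$\\
Unknown, in $(0,1]$ & Unknown & Bandit & $\widetilde O(T^{2/3})$ & $\Theta(\sqrt T)$\\
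Unknown, in $(0,1]$ & Unknown & Full & $\widetilde O(\sqrt T)^{c}$ & $\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\textwidth}{\footnotesize $^a$For continuous $G$, with instance-dependent constants; $O(\log^2T)$ under log-concavity and density bounds. $^b$Worst case over $G$; the lower bound is for bids in $[0,1]$. $^c$Under the conditions on $\alpha_0$ and $G$ listed above.}
\end{table}

\subsection{Related Work}

\textbf{Credibility in auctions.} Equilibria with a cheating seller were analyzed by \citet{rothkopf} and \citet{porter}, and \citet{akbarpour} characterized the optimal auctions in which undetectable deviations do not pay. In the experiments of \citet{dianat}, non-credible second-price auctions do not converge to first-price auctions, which supports the study of $\alpha_0>0$. \citet{foscari} consider a different manipulation. In their first-price model, shill bids with a known law distort the reports sent to losers, while payments are honest.

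\textbf{Learning to bid.} First-price auctions have regret $\widetilde\Theta(T^{2/3})$ under binary feedback \citep{balseiro} and $\widetilde\Theta(\sqrt T)$ under one-sided feedback \citep{han}. From the latter paper we take the ideas of playing the most informative surviving bid and of counting useful samples by rank. \citet{badanidiyuru} learn a parameter together with a log-concave noise law under full feedback. \citet{fu} learn a parameter and a noise law under one-sided feedback by matching residual quantiles across groups, assuming density bounds and identifiability. Our confidence set also rests on an invariance test, but we never need the parameter to be identified at a prescribed rate. Two further devices have precedents in the bandit literature. Confidence levels that depend on the ratio of horizon to sample size come from \citet{audibert}. Stopping a learner that violates its promised regret bound is used in model selection \citep{pacchiano}.

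\section{Problem Formulation}

We use the model of \citet{wang}. Values $v_t$ are i.i.d.\ from an unknown law $F$ on $[0,1]$. Highest competing bids $d_t$ are i.i.d.\ with distribution function $G$ on $[0,\infty)$ and are independent of the values. Nothing else is assumed about $F$ or $G$. After seeing $v_t$, the bidder submits $b_t\ge0$. Her allocation, price, cost and reward are
\[
x_t=\I\{b_t\ge d_t\},\qquad p_t=\alpha_0d_t+(1-\alpha_0)b_t,\qquad c_t=x_tp_t,\qquad r_t=x_tv_t-c_t .
\]
A strategy \emph{never overbids} if $b_t\le v_t$ always. In that case $r_t\in[0,1]$.

\paragraph{Information structure.} \emph{Bandit feedback} reveals $(x_t,c_t)$, and \emph{full feedback} reveals $(x_t,p_t)$. In both cases the bidder can compute her \emph{rebate}
\[
z_t=x_tb_t-c_t=\alpha_0(b_t-d_t)_+ .
\]
All our upper bounds use bandit feedback, and all our lower bounds allow full feedback.

\paragraph{Bidding strategy and regret.} Let $H(b)=\int_0^bG(y)\,dy=\E(b-d)_+$. The expected reward of bid $b$ at value $v$ is
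\begin{equation}\label{eq:r}
r(v,b)=(v-b)G(b)+\alpha_0H(b)=\E\big[(v-d)\I\{d\le b\}\big]-(1-\alpha_0)H(b).
\end{equation}
By the second form, no bid above $v$ beats $v$. By the first, $r(v,\cdot)$ is upper semicontinuous on $[0,v]$, so it has a largest maximizer $b^*(v)$ there. Put
\[
V(v)=r(v,b^*(v)),\qquad \gap(v,b)=V(v)-r(v,b),\qquad \mu=\E\,V(v).
\]
The regret of a possibly randomized strategy is $\Reg(T)=T\mu-\E\sum_{t\le T}r_t$. We write $\E_v$ for the average over a fresh value $v\sim F$ with all observed data held fixed. From now on, every constant hidden in $O$, $\Omega$ or $\Theta$ is universal.

\section{Learning with Known $\alpha$ and Unknown $G$}\label{sec:alpha}

We begin with known credibility, which introduces the elimination scheme in its simplest form. The proofs are in Appendix~\ref{app:alpha}.

\begin{theorem}\label{thm:alpha}
Let $\alpha_0\in(0,1]$ be known and put $\gamma=1-\alpha_0$.
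\begin{enumerate}
\item[(1)] Algorithm~\ref{alg:alpha} has regret $O(\min\{\gamma T,\sqrt{\gamma T}\})$ for all $F$ and $G$.
\item[(2)] Every strategy has regret at least $\frac1{32e}\min\{\gamma T,\sqrt{\gamma T}\}$ for some $G$, even if $v_t\equiv1$ and $d_t$ is revealed after each round.
\end{enumerate}
\end{theorem}

A winner recovers $d_t=b_t-z_t/\alpha_0$. Each round therefore reveals the reward that every lower bid would have earned at every value.

\begin{algo}[known credibility]\label{alg:alpha}
If $\gamma T\le1$, always bid $v_t$. Otherwise start from $u(v)=v$, and in episode $s=0,1,\dots$ do the following.
\begin{enumerate}
\item Bid $u(v_t)$ for $2^s$ rounds.
\item For each $v$, let $N$ count the rounds of this episode with bid at least $u(v)$. If $N<1/\gamma$, keep $u(v)$. Otherwise let $\hat r(v,b)$, for $b\in[0,u(v)]$, be the average reward that $b$ would have earned at value $v$ in these $N$ rounds. With $w=\sqrt{\gamma/N}\,(T/N)^{1/4}$, replace $u(v)$ by the largest $b\in[0,u(v)]$ such that $\hat r(v,b)\ge\max\hat r(v,\cdot)-2w$.
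\end{enumerate}
\end{algo}

The factor $\sqrt\gamma$ appears because the reward difference between $u(v)$ and any better lower bid has variance $O(\gamma)$. The next lemma shows that $N$ is large on average. It does not require $u$ to be monotone, which will matter in Section~\ref{sec:main}.

\begin{lemma}\label{lem:rank}
Let $u$ be measurable, let $v,v_1,\dots,v_m$ be i.i.d., and let $N=\#\{i:u(v_i)\ge u(v)\}$. Then $\E(N+1)^{-3/4}\le4m^{-3/4}$.
\end{lemma}

\section{Learning with Unknown $\alpha$ and Known $G$}\label{sec:G}

For a known log-concave $G$ with density bounds, \citet{wang} achieve polylogarithmic regret. This does not extend to general distributions, where the optimal bid can jump as $\alpha_0$ varies. The proof of the following theorem is in Appendix~\ref{app:G}.

\begin{theorem}\label{thm:G}
Let $G$ be known and $\alpha_0$ unknown.
\begin{enumerate}
\item[(1)] There is an algorithm that never overbids and has regret $O(\sqrt T)$ for all $\alpha_0\in[0,1]$, $F$ and $G$.
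\item[(2)] For every $\alpha\in(0,1]$ and $T$ there is a continuous $G$ with the following property. With $v_t\equiv1$ and full feedback, every strategy that bids in $[0,1]$ has regret $\Omega(\alpha\sqrt T)$ for some $\alpha_0\in[(1-T^{-1/2})\alpha,\alpha]$.
\end{enumerate}
\end{theorem}

Near $\alpha_0=1$, an informed bidder has regret $o(\sqrt T)$ by Theorem~\ref{thm:alpha}, but an uncertainty of $T^{-1/2}$ about $\alpha_0$ already raises it to order $\sqrt T$. The bound on bids in part (2) excludes a shortcut. If $d_t\le1$, a single bid $B\gg1$ reveals $\alpha_0$ to relative accuracy $1/B$, at the risk of paying $B$ for one item. Our algorithms make no use of such bids.

\section{Learning with Unknown $\alpha$ and Unknown $G$}\label{sec:main}

We now state the main result. The proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} uses bandit feedback, never overbids, and is given none of $\alpha_0$, $F$, $G$ and $T$. There is a universal constant $C$ such that it satisfies
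\[
\Reg(T)\le C\sqrt T\qquad\text{for all }T\ge1,\ \alpha_0\in(0,1],\ F\text{ and }G.
\]
Conversely, every strategy has regret $\Omega(\sqrt T)$ on some such instance, even with full feedback.
\end{theorem}

The idea is as follows. Suppose we evaluate a bid $b$ from rounds played at a higher bid $h$, with a relative error $\eta$ in the credibility. We then misplace the competing bids near $b$ by about $\eta(h-b)$. Raising $b$ by this amount protects against atoms and costs about $\eta(h-b)G(b)$. The same quantity, multiplied by $\alpha_0$, is roughly the error in the mean rebate that we predict for $b$. So an error in the credibility is costly only where it can be detected.

\paragraph{Windows and probes.} The algorithm keeps a \emph{state} of three functions with $0\le\ell(v)\le\beta(v)\le u(v)\le v$. The \emph{window} $[\ell(v),u(v)]$ contains the bids still under consideration, but only $\beta(v)$ and $u(v)$ are played. The state is \emph{valid} if $b^*(v)$ lies in the window for every $v$. Omitting the argument $v$ on the right, its \emph{defect} is
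\[
\Delta(v)=\max\Big\{\gap(v,u),\ \gap(v,\beta),\ \sup_{b\in[\ell,\beta]}(\beta-b)G(b)\Big\}\in[0,1].
\]
Up to the defect, the two played bids together are as informative as any bid in the window.

\begin{lemma}\label{lem:two}
For all $h\ge u$ and $b\in[\ell,u]$, we have $(h-b)G(b)\le(h-u)G(u)+(h-\beta)G(\beta)+\Delta(v)$.
\end{lemma}

\paragraph{Replaying past rounds.} Each episode starts with $m$ \emph{reference rounds}, in which the bid is $u(v_t)$. Number them so that $b_1\ge\dots\ge b_m$, breaking ties by time. Let $N(v)=\#\{i:b_i\ge u(v)\}$, and call $v$ \emph{covered} if $N(v)\ge2$. For covered $v$, let $j\in\{1,2,4,\dots\}$ be largest with $2j\le N(v)$, and put
\[
J_1=\{1,\dots,j\},\qquad J_2=\{j+1,\dots,2j\},\qquad h(v)=b_j .
\]
Thus $b_i\ge h(v)$ on $J_1$, and $u(v)\le b_i\le h(v)$ on $J_2$. If the credibility were $a$, a bid $b\le u(v)$ would have had the following win rate and mean rebate on $J_k$:
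\[
q^k_a(v,b)=\frac1j\sum_{i\in J_k}x_i\,\I\{z_i\ge a(b_i-b)\},\qquad
y^k_a(v,b)=\frac1j\sum_{i\in J_k}\big(z_i-a(b_i-b)\big)_+ .
\]
Here $k\in\{1,2\}$ is an index. For uncovered $v$ we set both quantities to zero. Both are nonincreasing and left-continuous in $a$, and $y^k_a$ is continuous in $a$. We test the credibility on both groups and estimate rewards on $J_2$:
\[
q_a=\tfrac12(q_a^1+q_a^2),\qquad y_a=\tfrac12(y_a^1+y_a^2),\qquad \hat r_a(v,b)=(v-b)\,q_a^2(v,b)+y_a^2(v,b).
\]

\begin{algo}[one run, of at most $n$ rounds]\label{alg:run}
Let $K=3000$ and $\lambda_0=5000$.

\emph{Initialization.} Play pairs of rounds. In the first round of pair $i$, bid $v_t$ and record $Z_i=z_t$. In the second, draw $U$ uniformly from $[0,1]$, bid $\min\{U,v_t\}$, and record $X_i=x_t\I\{U\le v_t\}$. Stop at the first $\tau$ with $\sum_{i\le\tau}X_i=K$. Put $A=\min\{1,\frac9{8K}\sum_{i\le\tau}Z_i\}$, and set $\ell(v)=\beta(v)=0$ and $u(v)=v$.

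\emph{Episode $s=0,1,\dots$} Put $m=2^s$, $\lambda=\lambda_0(n/m)^{1/8}$ and $\eps=12\lambda^2/\sqrt m$.
\begin{enumerate}
\item Play $m$ reference rounds, and put $w(v)=3\lambda m^{1/4}(N(v)+1)^{-3/4}$.
\item Play $m$ \emph{probe rounds}, each bidding $\beta(v_t)$ or $u(v_t)$ according to a fair coin. Let $\bar x$, $\bar z$, $\hat Q(a)$ and $\hat Y(a)$ be the averages of $x_t$, $z_t$, $q_a(v_t,b_t)$ and $y_a(v_t,b_t)$ over the probes.
\item Keep the credibilities that predict the probes well:
\[
\cC=\big\{a\in[\tfrac45A,A]:\ |\hat Q(a)-\bar x|\le3\eps,\ \ |\hat Y(a)-\bar z|\le3A\eps\big\}.
\]
If $A=0$ or $\cC=\emptyset$, leave the state unchanged and end the episode. Otherwise put $a^-=\inf\cC$, $a^+=\sup\cC$ and $\eta=1-a^-/a^+\le\frac15$.
\item For covered $v$, put $r^+=\sup_{a\in\cC}\hat r_a$ and $r^-=\hat r_{a^+}$. The surviving bids form the nonempty set
\[
S(v)=\Big\{b\in[\ell,u]:\ r^+(v,b)\ge\sup_{b'\in[\ell,u]}r^-(v,b')-2w(v)\Big\}.
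\]
\item Define the \emph{lift} of a bid by $b\up=\min\{u,\ b+\eta(h-b)\}$. For covered $v$ the new state is
\[
\ell'=\inf S(v),\qquad \beta'=(\inf S(v))\up,\qquad u'=(\sup S(v))\up .
\]
For uncovered $v$ the state is unchanged.
\end{enumerate}
\end{algo}

The state need not be stored for all $v$, since it can be evaluated at $v_t$ by repeating the past updates for that value. Each episode halves the average defect, up to sampling error. This holds whether or not $\eta$ tends to zero.

\begin{lemma}\label{lem:episode}
Suppose that $0<\alpha_0\in[\frac45A,A]$ and that an episode with $m\le n$ starts from a valid state. Given the past, with probability at least $1-24/\lambda$ the new state is valid and its defect $\Delta'$ satisfies
\[
\E_v\Delta'(v)\le\tfrac12\E_v\Delta(v)+202\,\eps .
\]
\end{lemma}

\begin{proposition}\label{prop:run}
Let $\alpha_0>0$ and $C_0=4\cdot10^5\lambda_0^2$. With probability at least $\frac12$, Algorithm~\ref{alg:run} satisfies $\sum_{i\le t}r_i\ge t\mu-C_0\sqrt n$ for all $t\le n$.
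\end{proposition}

\paragraph{From constant probability to expectation.} A failed run may have linear regret, and widening the confidence intervals enough to make this negligible would cost a logarithmic factor. We instead stop any run that earns too little.

\begin{algo}[unknown credibility and distribution]\label{alg:main}
Phase $k=0,1,\dots$ lasts $n=2^k$ rounds. Let $\theta_k$ be the average reward in phase $k-1$, with $\theta_0=0$. Set the target $\theta=\theta_k$ and start a fresh run of Algorithm~\ref{alg:run} with parameter $n$. Whenever the current run has lasted $t$ rounds and has earned less than $t\theta-C_0\sqrt n$, abort it, lower $\theta$ by $1/\sqrt n$, and start a fresh run with the same parameter.
\end{algo}

\paragraph{The endpoint $\alpha_0=0$.} The bidder need not be told that $\alpha_0$ is positive.

\begin{corollary}\label{cor:zero}
Let $\pi_0$ be a strategy that never overbids and has regret $R_0(T)$ when $\alpha_0=0$. There is a strategy that never overbids, has regret $O(\sqrt T)$ for every $\alpha_0\in(0,1]$, and has regret at most $R_0(T)+\sqrt T$ for $\alpha_0=0$. For unknown $G$ and given $T$, one can take $R_0(T)=\widetilde O(T^{2/3})$.
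\end{corollary}

At $\alpha_0=0$ this matches the $\Omega(T^{2/3})$ bound of \citet{balseiro} up to logarithms.

\section{Conclusion}

Against a seller with any positive credibility, the minimax regret is $\Theta(\sqrt T)$. Attaining it requires no regularity of the competing bids, no information from lost auctions, and no overbidding. Our constants are very large and we have not tried to reduce them, so the result concerns the rate and not practical tuning.

Several questions remain. Our rank argument and restart rule use i.i.d.\ values, and we do not determine the rate for adversarial values. Uniformity as $\alpha_0\to0$ relies on exact payments, and it would be useful to know the effect of rounding or noise. Credibility that changes over time is also open.

\begin{thebibliography}{99}\small
\bibitem[Akbarpour and Li(2020)]{akbarpour} Akbarpour, M.; and Li, S. 2020. Credible auctions: A trilemma. \emph{Econometrica}, 88(2): 425--467.
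\bibitem[Audibert and Bubeck(2009)]{audibert} Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}.
\bibitem[Badanidiyuru et~al.(2023)]{badanidiyuru} Badanidiyuru, A.; Feng, Z.; and Guruganesh, G. 2023. Learning to bid in contextual first price auctions. In \emph{ACM Web Conference}, 3489--3497.
\bibitem[Balseiro et~al.(2019)]{balseiro} Balseiro, S.; Golrezaei, N.; Mahdian, M.; Mirrokni, V.; and Schneider, J. 2019. Contextual bandits with cross-learning. In \emph{NeurIPS}.
\bibitem[Dianat and Freer(2024)]{dianat} Dianat, A.; and Freer, M. 2024. Credibility in second-price auctions: An experimental test. \emph{Experimental Economics}, 27(1): 58--79.
\bibitem[Foscari et~al.(2026)]{foscari} Foscari, L.; Tullii, M.; and Perchet, V. 2026. Do not trust the auctioneer: Learning to bid in feedback-manipulated auctions. arXiv:2605.22438.
\bibitem[Fu et~al.(2026)]{fu} Fu, Z.; Jiang, J.; Wang, Y.; and Zhou, Y. 2026. Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207.
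\bibitem[Han et~al.(2020)]{han} Han, Y.; Zhou, Z.; and Weissman, T. 2020. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
\bibitem[Massart(1990)]{massart} Massart, P. 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3): 1269--1283.
\bibitem[Pacchiano et~al.(2020)]{pacchiano} Pacchiano, A.; Dann, C.; Gentile, C.; and Bartlett, P. 2020. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
\bibitem[Porter and Shoham(2005)]{porter} Porter, R.; and Shoham, Y. 2005. On cheating in sealed-bid auctions. \emph{Decision Support Systems}, 39(1): 41--54.
\bibitem[Rothkopf and Harstad(1995)]{rothkopf} Rothkopf, M.~H.; and Harstad, R.~M. 1995. Two models of bid-taker cheating in Vickrey auctions. \emph{Journal of Business}, 257--267.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.
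\bibitem[Vickrey(1961)]{vickrey} Vickrey, W. 1961. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1): 8--37.
\bibitem[Wang et~al.(2023)]{wang} Wang, Q.; Xia, X.; Yang, Z.; Deng, X.; Kong, Y.; Zhang, Z.; Wang, L.; Yu, C.; Xu, J.; and Zheng, B. 2023. Learning against non-credible auctions. arXiv:2311.15203.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

We use two standard results. If $\hat G$ is the empirical distribution function of $m$ i.i.d.\ draws from any $G$, the DKW inequality \citep{massart} states that $\Pr(\|\hat G-G\|_\infty>x)\le2e^{-2mx^2}$. In particular, $\E\|\hat G-G\|_\infty\le2/\sqrt m$. For probability measures $P$ and $P'$ \citep[Chapter 2]{tsybakov},
\begin{equation}\label{eq:test}
\int\min\{dP,dP'\}\ \ge\ \frac12\max\Big\{e^{-\mathrm{KL}(P\|P')},\ \Big(\int\sqrt{dP\,dP'}\Big)^2\Big\}.
\end{equation}

\section{Proofs for Section~\ref{sec:alpha}}\label{app:alpha}

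\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Sort $u(v),u(v_1),\dots,u(v_m)$ in decreasing order, breaking ties at random. The position of $u(v)$ is uniform on $\{1,\dots,m+1\}$ and is at most $N+1$. The expectation is therefore at most $\frac1{m+1}\sum_{k\le m+1}k^{-3/4}\le4(m+1)^{-3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
\emph{Upper bound.} For $b\le u\le v$, equation \eqref{eq:r} gives
\begin{equation}\label{eq:M}
r(v,u)-r(v,b)=M(b)-\gamma\int_b^uG(y)\,dy,\qquad M(b)=\E\big[(v-d)\I\{b<d\le u\}\big]\ge0 .
\end{equation}
Thus $u$ loses at most $\gamma$ against any lower bid. Truthful bidding has regret at most $\gamma T$, so we may assume $\gamma T>1$.

Fix $v$. Let $u_s$ be its bid in episode $s$, and let $V_s=\max_{b\le u_s}r(v,b)$, so that $V_0=V(v)$. Then
\begin{equation}\label{eq:split}
\gap(v,u_{s+1})=\sum_{i\le s}(V_i-V_{i+1})+\big(V_{s+1}-r(v,u_{s+1})\big).
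\end{equation}
Condition on the earlier episodes and on the values in episode $s$. This fixes $u=u_s$ and the $N$ rounds used for $v$. Their competing bids are i.i.d.\ from $G$. Let $\hat M$ and $\hat G$ be the empirical versions of $M$ and $G$ on these rounds. Identity \eqref{eq:M} also holds for $\hat r,\hat M,\hat G$.

Suppose first that $N\ge1/\gamma$, and define
\[
\xi=\sup\big\{|\hat M(b)-M(b)|:\ b\in[0,u],\ \min\{M(b),\hat M(b)\}\le\gamma\big\}+\gamma\|\hat G-G\|_\infty .
\]
Lemma~\ref{lem:moment} below gives $\E\xi^4=O(\gamma^2/N^2)$. Let $b^\circ$ and $\hat b$ maximize $r(v,\cdot)$ and $\hat r(v,\cdot)$ on $[0,u]$. By \eqref{eq:M}, $M(b^\circ)\le\gamma$ and $\hat M(\hat b)\le\gamma$. Since $u_{s+1}\ge\hat b$, also $\hat M(u_{s+1})\le\gamma$. Hence $\hat r$ estimates the reward difference between any two of these three bids to within $2\xi$. It follows that
\[
V_s-r(v,u_{s+1})\le2w+2\xi .
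\]
Moreover, $\xi\le w$ implies $b^\circ\le u_{s+1}$, and so $V_{s+1}=V_s$. Therefore
\[
\E[V_s-V_{s+1}]\le4\,\E\big[\xi\,\I\{\xi>w\}\big]\le\frac{4\,\E\xi^4}{w^3}=O\big(\sqrt\gamma\,2^{s/4}T^{-3/4}\big),
\]
\[
\E[V_{s+1}-r(v,u_{s+1})]=O(w)=O\big(\sqrt\gamma\,T^{1/4}(N+1)^{-3/4}\big).
\]
The two final bounds also hold when $N<1/\gamma$. In that case the first quantity is zero and the second is at most $\gamma$, while $N+1\le2/\gamma$ and $T>1/\gamma$.

Now average over $v$ and the data, and use Lemma~\ref{lem:rank} and $2^s\le T$. By \eqref{eq:split}, a round of episode $s+1$ has expected regret $O(\sqrt{\gamma/T}+\sqrt\gamma\,T^{1/4}2^{-3s/4})$. Episode $0$ costs at most $\gamma$. Summing over rounds gives $O(\sqrt{\gamma T})$.

\emph{Lower bound.} Like \citet{han} and \citet{wang}, we use two distributions with two atoms each. The improvement comes from giving the upper atom mass of order $\gamma$. Let $\gamma>0$, and let $d=\frac12$ with probability $\rho$ and $d=0$ otherwise. By \eqref{eq:r}, the best bid below $\frac12$ is $0$, the best bid in $[\frac12,\infty)$ is $\frac12$, and
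\[
r(1,\tfrac12)-r(1,0)=\tfrac12\big((1+\gamma)\rho-\gamma\big).
\]
Take $\rho_\pm=(1\pm\delta)\gamma/(1+\gamma)$ with $\delta=\frac14\min\{1,(\gamma T)^{-1/2}\}$. Every bid has gap at least $\gamma\delta/2$ under one of the two laws. The KL divergence per round is at most
\[
\frac{(\rho_+-\rho_-)^2}{\rho_-(1-\rho_-)}\le16\gamma\delta^2\le\frac1T .
\]
By \eqref{eq:test}, the two regrets sum to at least $T\cdot\frac{\gamma\delta}2\cdot\frac1{2e}$. The larger one is at least $\gamma\delta T/(8e)$, as claimed.
\end{proof}

\begin{lemma}\label{lem:moment}
If $\gamma N\ge1$, then $\E\xi^4=O(\gamma^2/N^2)$.
\end{lemma}

\begin{proof}
DKW handles the term $\gamma\|\hat G-G\|_\infty$. Since $M$ is nonincreasing and right-continuous, the bids with $M(b)\le2\gamma$ form an interval $[b_0,u]$. The variables $W_i=(v-d_i)\I\{b_0<d_i\le u\}$ lie in $[0,1]$ and have mean at most $2\gamma$. Symmetrization with independent random signs $\sigma_i$ gives
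\[
\E\sup_{b\in[b_0,u]}|\hat M(b)-M(b)|^4\le\frac{16}{N^4}\,\E\sup_b\Big|\sum_i\sigma_iW_i\I\{d_i>b\}\Big|^4 .
\]
Given the $d_i$, the sums on the right are partial sums of one martingale. By the inequalities of Doob and Khintchine, the right side is $O(N^{-4}\E(\sum_iW_i^2)^2)$. This is $O(\gamma^2/N^2)$, because $\E(\sum_iW_i^2)^2\le2\gamma N+4\gamma^2N^2$.

The remaining bids satisfy $M(b)>2\gamma$ and $\hat M(b)\le\gamma$, so their error is at most $M(b)$. Let $X$ be the supremum of $M(b)$ over these bids, with $X=0$ if there are none. For $x\ge0$, the event $\{X>x\}$ is the union of the nested events $\{\hat M(b)\le\gamma\}$ over those $b$ with $M(b)>\max\{x,2\gamma\}$. By the multiplicative Chernoff bound, each has probability at most $e^{-NM(b)/8}\le e^{-Nx/8}$. As the events are nested, the same bound holds for their union. Hence $\E X^4=O(N^{-4})=O(\gamma^2/N^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:G}}\label{app:G}

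\begin{proof}[Proof of Theorem~\ref{thm:G}]
Part (1) is Corollary~\ref{cor:zero}, with $\pi_0$ bidding a maximizer of $(v_t-b)G(b)$ over $[0,v_t]$, so that $R_0=0$.

For part (2), put $\alpha_+=\alpha$ and $\alpha_-=\alpha e^{-1/(52\sqrt T)}$. Write $\alpha_\pm=\bar\alpha\pm\delta$, so that $\delta\ge\alpha/(208\sqrt T)$. Let $g_0(y)=16\sin^2(8\pi y)\,\I\{0\le y\le\frac18\}$, and let $G$ have density
\[
g(y)=(1-\rho)\,g_0(y)+\rho\,g_0(y-\tfrac12).
\]

\emph{Choice of $\rho$.} At credibility $\bar\alpha$, compare the maxima of $r(1,\cdot)$ over $[0,\frac18]$ and over $[\frac12,1]$. Both are continuous in $\rho$. By \eqref{eq:r}, the reward is nonincreasing on any interval where $G$ has no mass. So at $\rho=0$ the first maximum is at least the second. At $\rho=\frac58$ the first is at most $\frac38\le r(1,\frac58)$. Choose $\rho\in[0,\frac58]$ at which they are equal. As $G$ has no mass in $[\frac18,\frac12]$, there are then optimal bids $b_-\le\frac18$ and $b_+\ge\frac12$, and $H(b_+)-H(b_-)\ge\frac9{64}$.

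The reward is affine in the credibility, with slope $H(b)$. Compare any bid $b$ with $b_+$ under $\alpha_+$ and with $b_-$ under $\alpha_-$. Its two gaps sum to at least $\delta(H(b_+)-H(b_-))\ge9\delta/64$.

\emph{Information.} The function $\phi=\sqrt g$ is Lipschitz and supported in $[0,1]$, with $\|\phi\|_2=1$ and $\|\phi'\|_2=8\pi$. Under credibility $a$, the full feedback from bid $b$ is equivalent to $\zeta=a(b-d)$. The square root of its density is $\psi_a(\zeta)=a^{-1/2}\phi(b-\zeta/a)$. For $b\in[0,1]$, substituting $y=b-\zeta/a$ gives
\[
\|\partial_a\psi_a\|_2=\frac1a\Big\|(b-y)\phi'(y)-\tfrac12\phi(y)\Big\|_{L^2(dy)}\le\frac{26}a .
\]
Hence $\|\psi_{\alpha_+}-\psi_{\alpha_-}\|_2\le1/(2\sqrt T)$, and so $\int\psi_{\alpha_+}\psi_{\alpha_-}\ge1-1/(8T)$ for every admissible bid. Integrate out the rounds from last to first. The laws $P_\pm$ of the whole history then satisfy $\int\sqrt{dP_+dP_-}\ge(1-\frac1{8T})^T\ge\frac78$. By \eqref{eq:test}, $\int\min\{dP_+,dP_-\}\ge\frac38$. The two regrets therefore sum to at least $\frac38\cdot\frac9{64}\,\delta T=\Omega(\alpha\sqrt T)$.
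\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Since $(h-b)G(b)\le(h-u)G(u)+(u-b)G(b)$, it suffices to show that
\[
(u-b)G(b)\le(u-\beta)G(\beta)+\Delta(v).
\]
For $b\le\beta$, write $u-b=(u-\beta)+(\beta-b)$ and use the third term of the defect. For $b\ge\beta$, note that $r(v,b)-(u-b)G(b)=(v-u)G(b)+\alpha_0H(b)$ is nondecreasing in $b$. Therefore $(u-b)G(b)-(u-\beta)G(\beta)\le r(v,b)-r(v,\beta)\le\gap(v,\beta)$.
\end{proof}

Now fix an episode as in Lemma~\ref{lem:episode}, and condition on its past. For covered $v$ define
\[
\kappa(v)=(h-u)G(u)+(h-\beta)G(\beta),\qquad L(v)=\sup_{a\in\cC}q_a^2(v,u)-q^2_{a^+}(v,u),
\]
and set both to zero for uncovered $v$. The product $\eta\kappa$ controls the cost of lifting. The quantity $L$ is the fraction of competing bids that could lie on either side of $u$, depending on the credibility.

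\begin{lemma}\label{lem:calib}
With probability at least $1-24/\lambda$, all of the following hold.
\begin{enumerate}
\item[(a)] For all covered $v$, $b\le u(v)$ and $k\in\{1,2\}$,
\[
|q^k_{\alpha_0}(v,b)-G(b)|\le w(v),\qquad |\hat r_{\alpha_0}(v,b)-r(v,b)|\le w(v).
\]
\item[(b)] $\alpha_0\in\cC$.
\item[(c)] $\E_vw\le\eps$, \ $\E_vL\le32\eps$, \ and \ $\eta\,\E_v\kappa\le48\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reference rounds.} Their ordering depends only on their values, so the reordered competing bids are still i.i.d.\ from $G$. Consider the event that, for every power of two $j\le m/2$, the empirical distribution functions on $\{1,\dots,j\}$ and on $\{j+1,\dots,2j\}$ are uniformly within $\lambda m^{1/4}j^{-3/4}$ of $G$. By DKW and Markov's inequality, it fails with probability at most $\frac4\lambda\sum_j(j/m)^{1/4}\le22/\lambda$. For covered $v$ we have $j\ge(N(v)+1)/4$, so this error is at most $w(v)$.

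Since $\alpha_0>0$, for $b\le b_i$ we have
\[
x_i\I\{z_i\ge\alpha_0(b_i-b)\}=\I\{d_i\le b\},\qquad \big(z_i-\alpha_0(b_i-b)\big)_+=\alpha_0(b-d_i)_+ .
\]
Thus $q^k_{\alpha_0}(v,\cdot)$ is the empirical distribution function on $J_k$, and $y^k_{\alpha_0}(v,\cdot)$ is $\alpha_0$ times its integral. Because $(v-b)+\alpha_0b\le1$, part (a) follows. We also obtain
\begin{equation}\label{eq:true}
|q_{\alpha_0}(v,b)-G(b)|\le w(v),\qquad |y_{\alpha_0}(v,b)-\alpha_0H(b)|\le\alpha_0w(v).
\end{equation}
These two bounds hold for uncovered $v$ as well, since then $w(v)\ge1$. By Lemma~\ref{lem:rank}, $\E_vw$ has mean at most $12\lambda/\sqrt m=\eps/\lambda$. So $\E_vw\le\eps$, except with probability $1/\lambda$.

\emph{Probe rounds.} Condition on the reference rounds. Write $\E_{v,b}$ for the average over a fresh probe, and put $Q(a)=\E_{v,b}\,q_a(v,b)$ and $Y(a)=\E_{v,b}\,y_a(v,b)$.

We need the following form of DKW. If $f_1,\dots,f_m$ are i.i.d.\ nonincreasing left-continuous functions from $[\frac45A,A]$ to $[0,1]$, then
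\[
\E\sup_a\Big|\frac1m\sum_tf_t(a)-\E f_1(a)\Big|\le\frac2{\sqrt m}.
\]
To see this, take independent uniform variables $U_t$ on $[0,1]$. Let $W_t$ be the largest $a$ with $f_t(a)\ge U_t$, or $-1$ if there is none. Then $\Pr(W_t\ge a\mid f_t)=f_t(a)$, and the claim follows from DKW for the $W_t$ and Jensen's inequality.

Apply this to $q_a(v_t,b_t)$, to $y_a(v_t,b_t)/\alpha_0$, and to the constant functions $x_t$ and $z_t/\alpha_0$. By Markov's inequality, except with probability $8/(\eps\sqrt m)\le1/\lambda$,
\[
\|\hat Q-Q\|_\infty\le\eps,\quad \|\hat Y-Y\|_\infty\le\alpha_0\eps,\quad |\bar x-\E_{v,b}G(b)|\le\eps,\quad |\bar z-\alpha_0\E_{v,b}H(b)|\le\alpha_0\eps .
\]
The failure probabilities sum to at most $24/\lambda$. The rest of the proof is deterministic.

\emph{Consequences.} The last display, \eqref{eq:true}, $\E_vw\le\eps$ and $\alpha_0\le A$ give (b). Left-continuity gives $a^+\in\cC$. For every $a\in\cC$, the definition of $\cC$ then yields
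\begin{equation}\label{eq:diam}
Q(a)-Q(a^+)\le8\eps,\qquad Y(a)-Y(a^+)\le8A\eps\le10a^+\eps .
\end{equation}
By continuity, the second bound also holds at $a=a^-$.

All the differences $q^k_a-q^k_{a^+}$ and $y^k_a-y^k_{a^+}$ are nonnegative. A probe bids $u(v)$ with probability at least $\frac12$, and $J_2$ has weight $\frac12$ in $q_a$. So \eqref{eq:diam} gives $\E_v[q_a^2(v,u)-q_{a^+}^2(v,u)]\le32\eps$ for each $a\in\cC$. Monotone convergence, as $a$ decreases in $\cC$, gives $\E_vL\le32\eps$.

Finally, let $v$ be covered. Every $i\in J_1$ has $b_i-b\ge h-b$, so
\[
y^1_{a^-}(v,b)-y^1_{a^+}(v,b)\ge(a^+-a^-)(h-b)\,q^1_{a^+}(v,b).
\]
In the remaining expectations, uncovered values contribute zero. By \eqref{eq:diam},
\[
\eta\,\E_{v,b}\big[(h-b)q^1_{a^+}\big]\le20\eps,\qquad \E_{v,b}\big[q^1_{\alpha_0}-q^1_{a^+}\big]\le16\eps .
\]
By (a), $G(b)\le q^1_{a^+}+(q^1_{\alpha_0}-q^1_{a^+})+w$. Since $\eta(h-b)\le\frac15$, we conclude that
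\[
\eta\,\E_v\kappa=2\eta\,\E_{v,b}[(h-b)G(b)]\le2\big(20\eps+\tfrac{17}5\eps\big)\le48\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Work on the event of Lemma~\ref{lem:calib}. Fix a covered $v$ and omit it from the notation. Since $\hat r_a$ is nonincreasing in $a$ and $\alpha_0\in\cC$, throughout the window we have
\begin{equation}\label{eq:sandwich}
r^-(b)-w\le r(b)\le r^+(b)+w .
\end{equation}
Hence $r^+(b^*)\ge V-w\ge r^-(b')-2w$ for every $b'$ in the window. So $b^*\in S\subseteq[\ell',u']$, and the new state is valid.

\emph{Step 1: the cost of a lift.} Fix $b\in[\ell,u]$ and $a\in\cC$. Put $\delta=\eta(h-b)$, and let $\sigma=b+\delta-b\up\ge0$ be the part of the lift that is cut off at $u$. For $i\in J_2$ we have $b_i\le h$, so
\[
a^+(b_i-b-\delta)=a^+(b_i-b)-(a^+-a^-)(h-b)\le a^-(b_i-b)\le a(b_i-b).
\]
As $a^+\le1$, this gives
\begin{equation}\label{eq:shift}
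a^+(b_i-b\up)\le a(b_i-b)+\sigma .
\end{equation}
If $\sigma=0$, then \eqref{eq:shift} shows that $q^2_{a^+}(b\up)\ge q_a^2(b)$. If $\sigma>0$, then $b\up=u$ and $q_a^2(b)\le q_a^2(u)\le q^2_{a^+}(u)+L$. In both cases,
\begin{equation}\label{eq:q}
q^2_{a^+}(b\up)\ge q^2_a(b)-L .
\end{equation}
Only rounds counted in $q_a^2(b)$ contribute to $y_a^2(b)$. So \eqref{eq:shift} also gives $y^2_{a^+}(b\up)\ge y^2_a(b)-\sigma q_a^2(b)$. Multiply \eqref{eq:q} by $v-b\up\in[0,1]$ and add the two inequalities. The result is
\begin{equation}\label{eq:lift}
r^-(b\up)\ge\hat r_a(b)-\delta\,q_a^2(b)-L .
\end{equation}

By \eqref{eq:q}, $a^+\ge\alpha_0$ and Lemma~\ref{lem:calib}(a), we have $q_a^2(b)\le G(b\up)+w+L$. Also $h-b\up\ge(1-\eta)(h-b)$, so $\delta\le\frac54\eta(h-b\up)$, and $\delta\le\frac15$. Lemma~\ref{lem:two}, applied to $b\up$, now gives
\[
\delta\,q_a^2(b)\le\tfrac54\eta(\kappa+\Delta)+\tfrac15(w+L).
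\]
Insert this in \eqref{eq:lift} and take the supremum over $a\in\cC$. For all $b\in[\ell,u]$,
\begin{equation}\label{eq:err}
r^-(b\up)\ge r^+(b)-\err,\qquad \err=\tfrac14\Delta+\tfrac54\eta\kappa+\tfrac15w+\tfrac65L .
\end{equation}

\emph{Step 2: lifted survivors are nearly optimal.} Let $b\in S$. By \eqref{eq:sandwich}, \eqref{eq:err} and the definition of $S$,
\begin{align*}
r(b\up)&\ge r^+(b)-\err-w\ \ge\ r^-\big((b^*)\up\big)-\err-3w\\
&\ge r^+(b^*)-2\,\err-3w\ \ge\ V-2\,\err-4w .
\end{align*}
The lift is continuous and $r$ is upper semicontinuous, so the final bound extends to the closure of $S$. Thus $\beta'$ and $u'$ both have gap at most $2\,\err+4w$.

For the third term of the defect, let $b\in[\ell',\beta']$. The lift is nondecreasing, so $\beta'\le b\up\le b+\eta(h-b)$. Lemma~\ref{lem:two} gives $(\beta'-b)G(b)\le\eta(\kappa+\Delta)\le\err$. Altogether,
\[
\Delta'\le2\,\err+4w=\tfrac12\Delta+\tfrac52\eta\kappa+\tfrac{22}5w+\tfrac{12}5L .
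\]
The bound by the last expression also holds for uncovered $v$, where $\Delta'\le1\le w$. Average over $v$ and use Lemma~\ref{lem:calib}(c). The coefficient of $\eps$ is $120+4.4+76.8<202$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Let $\omega=\E(v-d)_+$. By \eqref{eq:r}, $\mu\le\omega$, so the claim is trivial if $\omega=0$. Assume $\omega>0$. For the analysis, let the run continue until the initialization and all episodes with $2^s\le n$ are complete. This includes its first $n$ rounds.

\emph{Initialization.} The $X_i$ are Bernoulli with mean $\Pr(d\le U\le v)=\omega$. Hence $\E\tau=K/\omega$ and $\mathrm{Var}\,\tau\le K/\omega^2$. The variables $Z_i/\alpha_0\in[0,1]$ are i.i.d.\ with mean $\omega$ and variance at most $\omega$, and they are independent of $\tau$. So $\sum_{i\le\tau}Z_i/\alpha_0$ has mean $K$ and variance at most $\omega\E\tau+\omega^2\mathrm{Var}\,\tau\le2K$. By Chebyshev's inequality, it lies in $[\frac89K,\frac{10}9K]$ except with probability $162/K<\frac1{16}$. In that case $\alpha_0\in[\frac45A,A]$. By Markov's inequality, $2\omega\tau\le32K$ except with probability $\frac1{16}$.

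\emph{Episodes.} The initial state is valid. Apply Lemma~\ref{lem:episode} to successive episodes. The failure probabilities sum to at most $\frac{24}{\lambda_0}\sum_{i\ge0}2^{-i/8}<\frac1{16}$. Let $D_s$ be the average defect at the start of episode $s$. If no failure occurs, then $D_0\le1$ and
\[
2^{s+1}D_{s+1}\le2^sD_s+404\cdot12\,\lambda_0^2\,n^{1/4}2^{s/4}.
\]
Hence $2^sD_s\le26000\,\lambda_0^2\,n^{1/4}2^{s/4}$.

\emph{Rewards.} Let $e_t=\mu-\E[r_t\mid\text{rounds before }t]\ge0$. We have $e_t\le\omega$ during the initialization, and $e_t\le D_s$ in each of the $2^{s+1}$ rounds of episode $s$. On the events above,
\[
\sum_{t\le n}e_t\le32K+\sum_{s:\,2^s\le n}2^{s+1}D_s\le32K+3.3\cdot10^5\lambda_0^2\sqrt n\le(C_0-1)\sqrt n .
\]
The martingale $\sum_{i\le t}(r_i-\mu+e_i)$ has variance at most $n/4$ at time $n$. By Doob's inequality, it stays within $\sqrt n$ of zero up to that time, except with probability $\frac14$. The total failure probability is at most $\frac3{16}+\frac14<\frac12$.
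\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:alpha}(2) with $\alpha_0=\frac12$. The algorithm never overbids by construction, so all rewards lie in $[0,1]$.

Give every run its own independent stream of values, competing bids and random bits. This does not change the law of the process. Call a run \emph{good} if its stream satisfies the conclusion of Proposition~\ref{prop:run}. Runs are good independently, each with probability at least $\frac12$. A good run with target $\theta\le\mu$ is never aborted.

Let $R_k$ be $2^k\mu$ minus the total reward of phase $k$. Fix $k\ge1$ and put $n=2^k$, so that $n(\mu-\theta_k)=2R_{k-1}$. Let $B$ be the number of aborts in phase $k$. After $\lceil\sqrt n(\theta_k-\mu)_+\rceil$ aborts the target is at most $\mu$, and the expected number of further aborts is at most $1$. Every reward has conditional mean at most $\mu$ and conditional variance at most $\frac14$, so $\E(\theta_k-\mu)_+\le1/\sqrt{2n}$. Hence $\E B\le3$.

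A run with target $\theta\le1$ that lasts $t$ rounds was not aborted after round $t-1$. It therefore earns at least $t\theta-C_0\sqrt n-1$. The phase contains at most $B+1$ runs, and every target is at least $\theta_k-B/\sqrt n$. Thus
\[
R_k\le n(\mu-\theta_k)+(B+1)(C_0+2)\sqrt n .
\]
If $\theta_k\le\mu$ and the first run is good, that run fills the phase and $R_k\le C_0\sqrt n$. In all cases, therefore,
\[
(R_k)_+\le2(R_{k-1})_+\,\I\{\text{the first run of phase $k$ is not good}\}+(B+1)(C_0+2)\sqrt n .
\]
The indicator is independent of $R_{k-1}$ and has mean at most $\frac12$. So
\[
\E(R_k)_+\le\E(R_{k-1})_++4(C_0+2)\,2^{k/2}.
\]
Since $R_0\le1$, we get $\E(R_k)_+=O(2^{k/2})$. Phase $k$ begins at round $2^k$, and every round has nonnegative expected regret. Hence $\Reg(T)\le\sum_{k:\,2^k\le T}\E R_k=O(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Bid $v_t$ in rounds $1,4,9,\dots$ and run $\pi_0$ on the other rounds. After the first positive rebate, switch permanently to Algorithm~\ref{alg:main}. If $\alpha_0=0$, the switch never occurs and the square rounds cost at most $\sqrt T$.

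Let $\alpha_0>0$ and put $\rho=\Pr(d<v)\ge\mu$. We may assume $\rho>0$. The switch occurs by round $\nu^2$, where $\nu$ is geometric with mean $1/\rho$. The regret before the switch is at most $\mu\,\E\min\{T,\nu^2\}\le\mu\sqrt T\,\E\nu\le\sqrt T$. Theorem~\ref{thm:main} bounds the rest.

For unknown $G$, use the cross-learning UCB rule of \citet{balseiro}, restricted to bids at most $v_t$. That is, keep Hoeffding upper confidence bounds $\overline G(b)$ on the multiples of $1/k$ in $[0,1]$, and bid the grid point $b\le v_t$ that maximizes $(v_t-b)\overline G(b)$. Rounding the optimal bid up to the grid loses at most $1/k$. If the rounded bid exceeds $v_t$, then $V(v_t)\le1/k$ in any case. The confidence widths of the played bids sum to $O(\sqrt{kT\log T})$. Taking $k=\lceil T^{1/3}\rceil$ gives $R_0(T)=\widetilde O(T^{2/3})$.
\end{proof}

\end{document}
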